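\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\fold}{fold}

\begin{document}

\title{On the Cost of Sparse Sensing: Necessary and Sufficient Sampling Rates for the Robust Remaindering Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the following question: how large must the total rate of a set of samplers be, if $N$ frequencies are to be recovered from their unordered noisy residues? Xiao, Zhang and Xiao showed that rates with a common factor $\Gamma$ tolerate residue errors up to $\Gamma/4$ for every $N$, with reconstruction error $3\Gamma/4$. Their theorem needs more than $N$ samplers and a total rate of order at least $\Gamma N^2$, and their decoder is an exhaustive search.

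We keep the error tolerance and remove both costs. For every integer $1\le\kappa\le N$ and every dynamic range up to $\Gamma\exp((\log N)^{O(1)})$, we construct $N^{1+o(1)}/\kappa$ samplers, each of rate at most $\Gamma N^{1+o(1)}$. Under any residue errors bounded by $\delta\le\Gamma/2$, a deterministic polynomial-time decoder has maximal error at most $\kappa\delta$ and mean error at most $2\delta$. After a rounding of the input, it runs in almost linear time. In particular, $N^{o(1)}$ samplers of total rate $\Gamma N^{1+o(1)}$ give a mean error independent of $N$.

We also prove a converse for arbitrary real rates. The optimal total rate is $\Gamma N^{1+o(1)}$, $\Gamma N^{3/2+o(1)}$ or $\Gamma N^{2+o(1)}$ according as the mean, the root mean square or the maximal error is to be of the order of the noise. The construction covers both complex and real waveforms.
\end{abstract}

\section{Introduction}
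\noindent A tone of frequency $X$, sampled at a rate $m$ below the Nyquist rate, appears at the residue $\langle X\rangle_m=X-m\lfloor X/m\rfloor$. In 1999, Xia showed that several slow samplers can together identify $N$ tones, although no sampler reveals which residue belongs to which tone \cite{xia}. The purpose of such a design is to save hardware. Its natural measures of cost are the number $L$ of samplers, their rates $m_1,\dots,m_L$, and the {\em total rate} $\sum_l m_l$, which is the number of samples taken per unit time. Two lines of work bear on how small these can be.

\noindent\textbf{CRT Based Reconstruction:} The dynamic range of the Chinese Remainder Theorem (CRT) for several integers was sharpened in \cite{liao}. To resist noise, one takes $m_l=\Gamma M_l$ with pairwise co-prime $M_l$. Residue errors below $\Gamma/4$ can then be tolerated for one number \cite{wang}, below $\Gamma/8$ for two \cite{two}, and below $\Gamma/(4N)$ for $N$ numbers with a polynomial-time decoder \cite{tsp18}. More recent work treats several integer vectors \cite{guo25} and the exact tradeoff between range and noise for one number \cite{guo26}.

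The result closest to ours is due to Xiao, Zhang and Xiao \cite[Theorem 4]{source}, who made the tolerance independent of $N$. It states that for pairwise co-prime $M_1<\dots<M_L$, any $N$ numbers in
\begin{equation}
\label{source-range}
\Big[0,\ \Gamma\Big(\prod_{l=1}^{\lceil L/N\rceil}M_l-1\Big)\Big)
\end{equation}
can be estimated within $3\Gamma/4$ when the residue errors are below $\Gamma/4$. If $L\le N$, this range is shorter than $m_1$. Any undersampling therefore requires $L>N$, and since the $M_l$ are distinct integers, the total rate exceeds $\Gamma N^2/2$. The decoder searches through the clusterings of the residues, of which there are exponentially many.

\noindent\textbf{Sparse Recovery by Hashing:} A quadratic cost also appears in Iwen's deterministic sparse Fourier algorithm, which hashes frequencies by their residues \cite{iwen}. For random frequencies, Pawar and Ramchandran reach a linear cost, in part by using moduli with shared factors \cite{ffast}. Expander graphs lead to nearly linear cost in the worst case for general linear measurements \cite{smp} and for the Walsh--Hadamard transform \cite{ci}, whereas an $\ell_\infty$ guarantee forces a quadratic cost, see \cite{ln}. In these works the noise, when present, is additive. In the remaindering problem it {\em moves} the peaks. Each of the $N$ peaks may jump to an adjacent bin, differently in every sampler, so the perturbation can be as large in $\ell_1$ norm as the signal itself.

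This leaves two questions.
\begin{enumerate}
\item How small can the total rate be when the error tolerance is independent of $N$?
\item Can such a tolerance be reached by an efficient decoder?
\end{enumerate}
Our answer is the following. \textbf{Up to a factor $N^{o(1)}$, a total rate of $\Gamma N^2/\kappa$ is necessary and sufficient to keep the maximal error within $\kappa$ times the noise. The mean error can be kept within twice the noise along the whole tradeoff, and decoding is efficient.} Table \ref{tab} compares three points of the tradeoff with \cite{source}.

\begin{table*}[t]
\centering
\caption{Guarantees for residue errors below $\Gamma/4$ and a dynamic range $D\le\Gamma\exp((\log N)^{O(1)})$}
\label{tab}
\begin{tabular}{l|c|c|l|l}
\hline
 & Samplers & Total rate & Reconstruction error & Decoding\\
\hline
\cite[Theorem 4]{source} & $>N$ & $>\Gamma N^2/2$ & maximal $3\Gamma/4$ & exhaustive search\\
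Theorem \ref{thm:main}, $\kappa=1$ & $N^{1+o(1)}$ & $\Gamma N^{2+o(1)}$ & maximal $\Gamma/4$ & polynomial time\\
Theorem \ref{thm:main}, $\kappa=\lceil\sqrt N\rceil$ & $N^{1/2+o(1)}$ & $\Gamma N^{3/2+o(1)}$ & root mean square $\Gamma/2$ & polynomial time\\
Theorem \ref{thm:main}, $\kappa=N$ & $N^{o(1)}$ & $\Gamma N^{1+o(1)}$ & mean $\Gamma/2$ & polynomial time\\
\hline
\end{tabular}
\end{table*}

\noindent\textbf{Organization and Contributions:} In Section \ref{sec:nec}, we fix the model and prove the lower bound, Theorem \ref{thm:lower}. In Section \ref{sec:complex}, we select the rates and state the main result, Theorem \ref{thm:main}. Its key step is a doubling procedure on sliding window counts, which turns displaced peaks into a sequence of sparse corrections. Section \ref{sec:real} treats real waveforms, and Section \ref{sec:concl} records the limitations of the result. The longer proofs are in the appendices.

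\section{Necessary Conditions on Sampling Rates}
\label{sec:nec}
\noindent We use the model of \cite{source}, in which every sampler reports $N$ residues. Logarithms are to base $2$, $(a)_+=\max(a,0)$, and $\|\cdot\|$ is the $\ell_1$ norm.

\begin{df}[Robust Remaindering Problem]
Let $X_1\le\dots\le X_N$ be real numbers in $[0,D)$. For $l=1,\dots,L$, a decoder receives the unordered multiset
$$\mathcal R_l=\{\widetilde r_{il}=\langle X_i+\Delta_{il}\rangle_{m_l},\ i=1,\dots,N\},$$
where the errors are arbitrary subject to $|\Delta_{il}|\le\delta$. It returns estimates $\hat X_1\le\dots\le\hat X_N$.
\end{df}

Comparing the two lists in sorted order loses nothing, since the sorted matching minimizes every $\ell_\beta$ norm of the error, $1\le\beta\le\infty$. The following bound assumes nothing about the arithmetic of the rates.

\begin{thm}
\label{thm:lower}
Let $N\ge2$ and $\kappa\ge1$ be integers, $\delta>0$ and $D\ge8(\kappa+N)\delta$. Suppose that positive real rates $m_1,\dots,m_L$ admit a decoder with $\max_i|\hat X_i-X_i|\le\kappa\delta$ on all inputs. Then either some rate exceeds $D/2$, or at least $\lfloor N/2\rfloor/\kappa$ rates exceed $N\delta$. In particular,
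\begin{equation}
\sum_{l=1}^L m_l\ge\min\Big\{\frac D2,\ \frac{N\lfloor N/2\rfloor\,\delta}{\kappa}\Big\}.
\end{equation}
\end{thm}

\begin{proof}
Suppose that both alternatives fail, and put $w=2(\kappa+1)\delta$. Form a set $H$ from the progression
$$w+2j\delta,\qquad j=1,\dots,\lceil N/2\rceil,$$
and, for each rate $m>N\delta$, from the points
$$m\lceil w/m\rceil+2j\delta,\qquad j=1,\dots,\kappa.$$
These are at most $N-1$ points. They lie in $(w,D)$, because $w+(N+1)\delta<D$ and $2w+m\le D$. Add points of $(w,D)$ until $|H|=N-1$. We claim that $\bm X=\{0\}\cup H$ and $\bm X'=\{w\}\cup H$ can produce the same data.

For each rate $m$ we find a chain $z_0=0,z_1,\dots,z_{q+1}$ with steps at most $2\delta$, such that $z_{q+1}\equiv w\pmod m$ and $z_1,\dots,z_q$ are congruent to different elements of $H$. If $m>N\delta$, take $q=\kappa$ and $z_j=2j\delta$. If $m\le N\delta$, the residues of the progression cut the circle of length $m$ into arcs of length at most $2\delta$. In this case take $z_{q+1}=\langle w\rangle_m$, and let $z_1<\dots<z_q$ be the distinct residues of the progression in $(0,z_{q+1})$.

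For $j=0,\dots,q$, move the element of $\bm X$ that represents $z_j$ and the element of $\bm X'$ that represents $z_{j+1}$ to $(z_j+z_{j+1})/2$ modulo $m$. Leave the other elements of $H$ unperturbed. All errors are at most $\delta$, and the two residue multisets agree. But the smallest elements of $\bm X$ and $\bm X'$ differ by $w>2\kappa\delta$, so no $\hat X_1$ is within $\kappa\delta$ of both.
\end{proof}

Thus the quadratic cost in \cite{source} cannot be avoided while {\em every} estimate has to be within $O(\delta)$. However, the two inputs above differ in a single number. The bound leaves room for a much cheaper system that is accurate on average, which we now construct.

\section{Robust Reconstruction for Complex Waveforms}
\label{sec:complex}
\noindent Fix $N$, $D$, $\Gamma$ and an integer $1\le\kappa\le N$. Let $B$ be the least power of two with $B\ge D/\Gamma+N+2$, and put
$$h=\log(2B),\qquad \Omega=\{0,1,\dots,2B-1\}.$$
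The difference of two distinct elements of $\Omega$ has at most $h$ prime divisors. All lists below may contain repetitions, and averages and medians count them.

\subsection{Sampling Rate Selection}
\noindent The range (\ref{source-range}) comes from a pigeonhole argument that applies to each number separately. We ask only that most elements of a set be separated by a typical modulus.

\begin{df}
A list $\mathcal Q$ of positive integers is {\em $\kappa$-separating} if every $S\subset\Omega$ with $|S|\le\kappa$ occupies at least $\frac34|S|$ residue classes modulo $Q$, on average over $Q\in\mathcal Q$.
\end{df}

\begin{lm}
\label{lm:sep}
Let $k=\lceil\log\kappa\rceil$ and $\lambda=\lceil\log(4(h+1)^2)\rceil$. There is an explicit $\kappa$-separating list $\mathcal Q$ with
\begin{align*}
\log|\mathcal Q|&\le42(k\lambda)^{2/3}+\lambda,\\
\log Q&\le k+74(k\lambda)^{2/3}+2\lambda\quad\text{for all }Q\in\mathcal Q.
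\end{align*}
\end{lm}

The proof is in Appendix \ref{app:sep}. Each $Q$ is a product of small primes selected through a Nisan--Wigderson design \cite{nw}. This adapts to residues the method by which Trevisan \cite{trevisan} and Ta-Shma, Umans and Zuckerman \cite{tuz} built extractors and lossless condensers.

Let $\mathcal P$ consist of the first
\begin{equation}
\label{def-n}
n=\lceil160Nh/\kappa\rceil
\end{equation}
primes, and let $\mathcal A$ consist of $1$ and the first $h$ primes. The products $\mu=Qp$, indexed by $(Q,p)\in\mathcal Q\times\mathcal P$, are the {\em base moduli}. We use one sampler $l=(\mu,\tau)$ for each base modulus $\mu$ and each $\tau\in\mathcal A$, with
\begin{equation}
\label{rates}
m_l=\Gamma M_l,\qquad M_l=\mu\tau.
\end{equation}
The factors $\tau$ serve to locate an isolated peak quickly, as in \cite{iwen}. Unlike in \cite{source}, the $M_l$ share many factors.

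\subsection{Error Bound and Reconstruction Scheme}

\begin{thm}
\label{thm:main}
The rates (\ref{rates}) satisfy $L\le\Lambda N/\kappa$ and $\max_lm_l\le\Lambda N\Gamma$, where
\begin{equation}
\label{Lambda}
\Lambda=h^{O(1)}\,2^{O((\log\kappa\cdot\log h)^{2/3})}
\end{equation}
with absolute implied constants. For all $\bm X\in[0,D)^N$, all $0\le\delta\le\Gamma/2$ and all errors $|\Delta_{il}|\le\delta$, Algorithm \ref{alg} returns estimates with
\begin{equation}
\label{main-bound}
\sum_{i=1}^N\big(|\hat X_i-X_i|-\delta\big)_+\le(\kappa-1)\delta.
\end{equation}
The algorithm is deterministic and is not given $\delta$. It uses $O(TNLh\log(NL))$ arithmetic operations, where $T\le NL$ is the number of distinct common residues $\langle\widetilde r_{il}\rangle_\Gamma$.
\end{thm}

By (\ref{main-bound}), the maximal error is at most $\kappa\delta$ and the mean error is at most $(1+\frac{\kappa-1}N)\delta$. No decoder can guarantee less than $\delta$ in either sense when $D>2\delta$, since a common shift of the numbers can be absorbed by the noise. The factor $\Lambda$ is $N^{o(1)}$ whenever $\log h=o(\sqrt{\log N})$, which includes all $D\le\Gamma\exp((\log N)^{O(1)})$.

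We outline the argument here and give the full proof in Appendix \ref{app:main}. It has three steps.

First, we round the residues to a grid of step $\Gamma$ with an offset $s$. The method of \cite{tsp18} needs an offset that avoids all $N$ numbers, which is the origin of its bound $\Gamma/(4N)$. We allow any offset and average over $s$ at the end, in the spirit of the shifted grids used for the earth mover distance \cite{ip}. Each number is then seen in one of two adjacent cells, depending on the sampler.

Second, we count the numbers in a sliding window of $b$ cells. Moving a number by one cell changes this count at only two window positions, {\em however large $b$ is}. A window of length $2b$ is the union of two windows of length $b$. Hence an estimate at length $b$ predicts the counts at length $2b$ up to a residual of norm $O(N)$. When $b$ reaches $B$, the window count is the distribution function of the numbers.

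Third, each residual is an integer vector of norm $O(N)$, so it is sparse. We correct it by a median over the base moduli, as in sparse matching pursuit \cite{smp}. The analysis measures the distance to the interval of counts that the noise allows, instead of the distance to the true count. This distance contracts by more than the doubling expands it.

For a finitely supported $f:\mathbb Z\to\mathbb Z$, write
$$\fold_M f(a)=\sum_{x\equiv a\ (\mathrm{mod}\ M)}f(x).$$
Functions on $\Omega$ are extended by zero, and the median of a list of even length is its lower middle entry.

\begin{algorithm}[t]
\caption{Robust Remaindering by Window Doubling}
\label{alg}
\textbf{Input}: The rates (\ref{rates}) and the multisets $\mathcal R_1,\dots,\mathcal R_L$.

The points $\langle-\widetilde r_{il}\rangle_\Gamma$ cut $(0,\Gamma)$ into at most $T+1$ open intervals, on each of which Step 1 does not depend on $s$. Run the following for one $s$ in each interval.
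\begin{algorithmic}[1]
\STATE Put $z_{il}=\lceil(\widetilde r_{il}+s)/\Gamma\rceil$ and $\hat W_1=0$.
\FOR{$b=1,2,4,\dots,B/2$}
\STATE Put $V(x)=\hat W_b(x)+\hat W_b(x-b)$ for $x\in\Omega$.
\STATE For each $l$, put $\rho_l=\fold_{M_l}\big(\sum_i\bm 1_{[z_{il},\,z_{il}+2b)}-V\big)$.
\STATE Put $c_\mu=0$ for each base modulus $\mu$.
\FOR{each $\mu$ and each $0\le a<\mu$ with $\rho_{(\mu,1)}(a)\ne0$}
\STATE For each prime $\tau\in\mathcal A$, choose $0\le q_\tau<\tau$ that maximizes $|\rho_{(\mu,\tau)}(a+q_\tau\mu)|$, taking the least in a tie.
\STATE Find by CRT the least $q\ge0$ with $q\equiv q_\tau\pmod\tau$ for all these $\tau$.
\STATE If $a+q\mu\in\Omega$, assign $c_\mu(a+q\mu)=\rho_{(\mu,1)}(a)$.
\ENDFOR
\STATE Put $c(x)=\operatorname{median}_\mu c_\mu(x)$ and $\hat W_{2b}=V+c$.
\ENDFOR
\STATE Put $\hat x_i(s)=\#\{0\le x<B:\hat W_B(x)<i\}$ for $1\le i\le N$.
\end{algorithmic}
\textbf{Output}: $\hat X_i=\int_0^\Gamma\hat x_i(s)\,ds-\Gamma$.
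\end{algorithm}

We close the section with two corollaries. The first shows that, at the noise level of \cite{source}, the decoding time is almost linear in the number $NL$ of residues.

\begin{cor}
If $|\Delta_{il}|\le\Gamma/4$, then $O(NLh\log(NL))$ operations suffice for a maximal error at most $5\kappa\Gamma/16$ and a mean error below $5\Gamma/8$.
\end{cor}
\begin{proof}
Round each residue to a nearest multiple of $\Gamma/8$ modulo $m_l$. Theorem \ref{thm:main} applies with $T\le8$ and $\delta=5\Gamma/16$.
\end{proof}

The second determines the optimal total rate for every error norm.

\begin{cor}
Fix $1\le\beta\le\infty$ and $C\ge2$, and let $\delta=\Gamma/4$. Let $N\to\infty$ with $D\ge N^2\Gamma$ and $\log\log(D/\Gamma)=o(\sqrt{\log N})$. Among all positive real rates that admit a decoder with
$$\Big(\frac1N\sum_{i=1}^N|\hat X_i-X_i|^\beta\Big)^{1/\beta}\le C\delta$$
on all inputs, the infimum of the total rate is $\Gamma N^{2-1/\beta+o(1)}$. For $\beta=\infty$, the left side is read as the maximal error.
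\end{cor}
\begin{proof}
Apply Theorem \ref{thm:main} with $\kappa=\lceil N^{1/\beta}\rceil$. The $\ell_\beta$ norm of the error is at most $N^{1/\beta}\delta+(\kappa-1)\delta\le2N^{1/\beta}\delta$, and the total rate is at most $\Lambda^2\Gamma N^2/\kappa$. Conversely, the displayed guarantee bounds the maximal error by $CN^{1/\beta}\delta$. For large $N$, Theorem \ref{thm:lower} then applies with $\kappa=\lceil CN^{1/\beta}\rceil$.
\end{proof}

\section{Generalization to Real Waveforms}
\label{sec:real}
\noindent For a real waveform, sampler $l$ reports the $2N$ unordered residues $\langle\pm X_i+\Delta^\pm_{il}\rangle_{m_l}$. The range in \cite[Theorem 6]{source} again involves only the first $\lceil L/N\rceil$ moduli, so undersampling again costs a quadratic total rate. Our bounds carry over.

\begin{thm}
For real waveforms and every integer $1\le\kappa\le N$, there are explicit rates and a deterministic decoder with all the guarantees of Theorem \ref{thm:main}, where now $T\le2NL$.
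\end{thm}
\begin{proof}
Take the rates (\ref{rates}) for the parameters $2N$, $2D$, $\Gamma$ and $\kappa$. This increases $h$ by at most one. Adding $D$ to each residue modulo $m_l$ gives noisy residues of the $2N$ numbers $D\pm X_i\in[0,2D)$. The largest $N$ of these, in order, are $D+X_1,\dots,D+X_N$. Run Algorithm \ref{alg}, keep the largest $N$ estimates and subtract $D$. The sum in (\ref{main-bound}) only loses nonnegative terms.
\end{proof}

\section{Conclusion}
\label{sec:concl}
\noindent An error tolerance independent of $N$ requires neither $N$ samplers nor a search over clusterings. The quadratic total rate is the price of controlling the single worst estimate, and it falls to almost linear when the mean error is the criterion.

The result has three limitations. The rates are designed, and we prove nothing for a prescribed pairwise co-prime system. The gain is asymptotic, since the constants in Lemma \ref{lm:sep} are large, and for bounded $\kappa$ our total rate may exceed that of \cite{source} by a factor $h^{O(1)}$. Finally, we do not know whether $\Lambda$ can be made polynomial in $h$ for all $\kappa$.

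\appendices
\section{Proof of Lemma \ref{lm:sep}}
\label{app:sep}
\noindent We use Bertrand's postulate and the fact that the $j$-th prime is at most $2j\log j$ for $j\ge2$. The latter follows from the bound $j(\ln j+\ln\ln j)$ for $j\ge6$ \cite{rs}, and by inspection for $j\le5$. For $x\in S\subset\Omega$, write
$$S_Q(x)=\{z\in S:z\equiv x\ (\mathrm{mod}\ Q)\}.$$
Put $\varepsilon=(h+1)2^{-\lambda}$, so that $(h+1)\varepsilon\le1/4$. We first show that a short list of moduli shrinks these classes by a factor close to the size of the moduli.

\begin{lm}
\label{lm:round}
Let $k$ be any integer with $1000\lambda^2\le k\le h$. There are an integer $0\le k'\le4k/5$ and an explicit list of at most $2^{4(k\lambda)^{2/3}}$ positive integers, each at most $2^{k-k'+8(k\lambda)^{2/3}}$, with the following property. If $S\subset\Omega$ and $1\le|S|\le2^k$, then
$$\Pr\big(|S_Q(x)|>2^{k'}\big)\le\varepsilon,$$
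where $x$ is uniform in $S$ and $Q$ is independent and uniform in the list.
\end{lm}

\begin{proof}
{\em Parameters.} Let $d$ be the least prime with $d\ge(k\lambda)^{1/3}$. Then $10\lambda\le d\le2(k\lambda)^{1/3}$. Hence $d^3\le8k\lambda\le kd$, so $k/d\ge d\ge10$. Put
\begin{gather*}
P=2^{d+\lambda},\qquad\sigma=2^{\lambda-d},\\
t=\Big\lfloor\frac{k}{2(d+\lambda)}\Big\rfloor,\qquad k'=k-(t-1)(d-\lambda).
\end{gather*}
We have $2t\lambda\le k\lambda/d\le d^2$ and $t-1\ge\frac k{2.2d}-2\ge\frac k{4d}$. It follows that $k/5\le(t-1)(d-\lambda)\le k/2$, so $0\le k'\le4k/5$. Since $2d\le2h\le2^\lambda$, the first $2^d$ primes are at most $P$.

{\em Construction.} As $t\le d^2$, we may fix $t$ distinct lines in the affine plane $\mathbb F_d^2$, and order the $d$ points of each. A labeling $y:\mathbb F_d^2\to\{0,1\}$ gives a string of $d$ bits on the $i$-th line. This string indexes one of the first $2^d$ primes, denoted by $p_i(y)$. Let $Q_0=1$ and $Q_i=\lcm(p_1,\dots,p_i)$. The list consists of $Q_t(y)$ for all $2^{d^2}$ labelings. The size bounds follow from $d^2\le4(k\lambda)^{2/3}$ and
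\begin{align*}
\log Q_t\le t(d+\lambda)&=k-k'+2t\lambda+d-\lambda\\
&\le k-k'+2d^2.
\end{align*}

{\em One prime.} Let $j\ge0$ be the largest integer with $P^{2j}\le|S|$. Then $j\le t$. Put $\xi_i=|S_{Q_i}(x)|/|S_{Q_{i-1}}(x)|$. We claim that
\begin{equation}
\label{ratio}
\mathbb E\,\xi_i\le(h+1)2^{-d},\qquad1\le i\le j.
\end{equation}
For a modulus $Q$ and a prime $p$, define
$$\Phi(Q,p)=\mathbb E_x\frac{|S_{\lcm(Q,p)}(x)|}{|S_Q(x)|}=\frac1{|S|}\sum_C\sum_{a=0}^{p-1}\frac{|C_a|^2}{|C|}.$$
Here $C$ runs over the nonempty classes of $S$ modulo $Q$, and $C_a$ is the part of $C$ congruent to $a$ modulo $p$. By the Cauchy--Schwarz inequality $(\sum\alpha_r)^2/\sum\gamma_r\le\sum\alpha_r^2/\gamma_r$, splitting a class cannot decrease this sum. Thus $\Phi(Q,p)\le\Phi(A,p)$ whenever $Q\mid A$.

Fix $y$ outside the $i$-th line. Two lines share at most one point, so each of $p_1,\dots,p_{i-1}$ takes at most two values as the remaining $d$ bits vary. Let $A\le P^{2(i-1)}$ be the least common multiple of all these values. Then $A$ does not depend on the remaining bits, $Q_{i-1}\mid A$, and $p_i$ is uniform among $2^d$ primes. Each $z\ne x$ is congruent to $x$ modulo $p_i$ with probability at most $h2^{-d}$. Averaging over the remaining bits gives
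$$\mathbb E\,\Phi(Q_{i-1},p_i)\le\mathbb E\,\Phi(A,p_i)\le h2^{-d}+\mathbb E_x\frac1{|S_A(x)|}.$$
The last term is the number of nonempty classes modulo $A$ divided by $|S|$. It is at most $A/|S|\le P^{-2}\le2^{-d}$. This proves (\ref{ratio}).

{\em All primes.} Suppose $j\ge1$. By (\ref{ratio}) and Markov's inequality, the arithmetic mean of $\xi_1,\dots,\xi_j$ exceeds $\sigma$ with probability at most $\varepsilon$. Otherwise their geometric mean is also at most $\sigma$, and
$$|S_{Q_t}(x)|\le|S_{Q_j}(x)|=|S|\,\xi_1\cdots\xi_j\le|S|\sigma^j.$$
For $j=0$ this bound is trivial. If $j=t$, then $|S|\sigma^j\le2^k\sigma^{t-1}=2^{k'}$. If $j<t$, then $P^2\sigma\ge1$ gives
$$|S|\sigma^j\le P^2(P^2\sigma)^j\le P^{2t}\sigma^{t-1}\le2^{k'},$$
which completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:sep}]
Start from $k_0=k=\lceil\log\kappa\rceil\le h$. While $k_j\ge1000\lambda^2$, apply Lemma \ref{lm:round} to $k_j$, obtaining a list $\mathcal Q_j$ and the next value $k_{j+1}=k_j'$. This stops after at most $h$ rounds, possibly none, at a value
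$$k_*\le\min(k,1000\lambda^2)\le10(k\lambda)^{2/3}.$$
Let $\mathcal Q$ list all products of one entry from each $\mathcal Q_j$ and one of the first $2^{k_*+\lambda}$ primes. These primes are at most $2^{2(k_*+\lambda)}$. Since $k_j\le(4/5)^jk$, we have $\sum_j(k_j\lambda)^{2/3}\le8(k\lambda)^{2/3}$. Therefore
\begin{align*}
\log|\mathcal Q|&\le32(k\lambda)^{2/3}+k_*+\lambda,\\
\log Q&\le k-k_*+64(k\lambda)^{2/3}+2(k_*+\lambda),
\end{align*}
which give the stated bounds.

Let $1\le|S|\le\kappa$. Choose $x\in S$ and the factors of $Q$ uniformly and independently. Put $S^{(0)}=S$, and let $S^{(j+1)}$ be the class of $x$ in $S^{(j)}$ modulo the factor from $\mathcal Q_j$. Given the earlier factors and $S^{(j)}$, the element $x$ is uniform in $S^{(j)}$. So if $|S^{(j)}|\le2^{k_j}$, then $|S^{(j+1)}|\le2^{k_{j+1}}$ except with probability at most $\varepsilon$. If the last class has at most $2^{k_*}$ elements, the final prime separates $x$ from all the others except with probability at most $h2^{-\lambda}\le\varepsilon$. Hence $x$ is alone in its class modulo $Q$ with probability at least $1-(h+1)\varepsilon\ge3/4$. The average number of occupied classes is thus at least $\frac34|S|$.
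\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
\noindent We begin with two lemmas on the correction in Steps 5--11. For $u:\Omega\to\mathbb Z_{\ge0}$, a base modulus $\mu$ and $x\in\Omega$, define the interference
$$I_\mu(x)=\sum_{z\in\Omega\setminus\{x\},\ z\equiv x\ (\mathrm{mod}\ \mu)}u(z).$$
Let $e(x)$ be the largest integer such that $I_\mu(x)\ge e(x)$ for at least half of the base moduli. Then $e(x)\ge0$, and $I_\mu(x)\le e(x)$ for more than half of them.

\begin{lm}
\label{lm:interf}
If $4h\|u\|/n<\kappa$, then $\|e\|\le4h\|u\|/n$.
\end{lm}

\begin{proof}
Take $F\subset\Omega$ with $|F|\le\kappa$, order it by non-increasing $e$, and put $\Sigma=\sum_{x\in F}e(x)$. Choose $\mu=Qp$ uniformly. Call $x\in F$ {\em leading} if no earlier element of $F$ is congruent to it modulo $Q$.

For each integer $v\ge1$, the set $F_v=\{x\in F:e(x)\ge v\}$ is an initial segment of $F$. Its number of leading elements is the number of classes it occupies modulo $Q$. So on average at most $|F_v|/4$ of its elements are not leading. Summing over $v$, the elements that are not leading contribute at most $\Sigma/4$ to $\Sigma$ on average. Hence
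\begin{align*}
\frac\Sigma2&\le\mathbb E\sum_{x\in F}e(x)\,\bm 1\{I_\mu(x)\ge e(x)\}\\
&\le\frac\Sigma4+\mathbb E\sum_{x\text{ leading}}I_\mu(x).
\end{align*}
Fix $Q$. Each $z\in\Omega$ is congruent modulo $Q$ to at most one leading $x$. It contributes $u(z)$ to the last sum only if $z\ne x$ and $p\mid z-x$, which has probability at most $h/n$. Therefore $\Sigma\le4h\|u\|/n<\kappa$.

Since $e$ is integer valued, its support cannot contain $\kappa$ elements. We may then take $F$ to be the whole support.
\end{proof}

\begin{lm}
\label{lm:correct}
For $x\in\Omega$, let $J(x)$ be a closed interval with integer endpoints, and put $u(x)=\max_{w\in J(x)}|w|$. Suppose that $\rho_l=\fold_{M_l}v_l$ for each $l$, where $v_l:\Omega\to\mathbb Z$ satisfies $v_l(x)\in J(x)$ for all $x$. If $4h\|u\|/n<\kappa$, the function $c$ computed in Steps 5--11 satisfies
$$\sum_{x\in\Omega}\dist(c(x),J(x))\le\frac{8h}n\|u\|.$$
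\end{lm}

\begin{proof}
We claim that, for all $\mu$ and $x\in\Omega$,
\begin{equation}
\label{pointwise}
\dist(c_\mu(x),J(x))\le2I_\mu(x).
\end{equation}
Write $x=a+q^*\mu$ with $0\le a<\mu$. If Step 9 assigns a value at $x$, this value is $\rho_{(\mu,1)}(a)$. It differs from $v_{(\mu,1)}(x)$ by at most $I_\mu(x)$, so (\ref{pointwise}) holds.

Otherwise $c_\mu(x)=0$. Suppose that $\dist(0,J(x))>2I_\mu(x)$. Then for each $\tau\in\mathcal A$,
$$|\rho_{(\mu,\tau)}(x)|\ge|v_{(\mu,\tau)}(x)|-I_\mu(x)>I_\mu(x).$$
On every other class modulo $\mu\tau$ that reduces to $a$ modulo $\mu$, we have $|\rho_{(\mu,\tau)}|\le I_\mu(x)$. Hence $\rho_{(\mu,1)}(a)\ne0$, and $q_\tau\equiv q^*\pmod\tau$ for each prime $\tau\in\mathcal A$. The product of these $h$ primes is at least $2^h>q^*$, so $q=q^*$. Step 9 therefore assigns a value at $x$, a contradiction. This proves (\ref{pointwise}).

More than half of the values $c_\mu(x)$ thus lie in the interval of points within $2e(x)$ of $J(x)$, and so does their median. Lemma \ref{lm:interf} finishes the proof.
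\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
{\em 1) The rates.} We have $L=|\mathcal Q|\,n(h+1)$ and $n\le161Nh/\kappa$. Since $N<2^h$, we have $\log n=O(h)$, so each $p\in\mathcal P$ is $O(Nh^2/\kappa)$. Each $\tau\in\mathcal A$ is $O(h^2)$. In Lemma \ref{lm:sep}, $2^k\le2\kappa$, $k\le2\log\kappa$ and $2^\lambda=O(h^2)$. The bounds on $L$ and $m_l$ follow, with $\Lambda$ as in (\ref{Lambda}).

{\em 2) Rounding.} Fix an offset $s\in(0,\Gamma)$, and put
$$x_i^\pm=\Big\lceil\frac{X_i\pm\delta+s}\Gamma\Big\rceil,\qquad x_{il}=\Big\lceil\frac{X_i+\Delta_{il}+s}\Gamma\Big\rceil.$$
Since $\delta\le\Gamma/2$, we have $0\le x_i^-\le x_{il}\le x_i^+<B$ and $x_i^+-x_i^-\le1$. Also $x_{il}\equiv z_{il}\pmod{M_l}$. Let
$$\nu=\nu(s)=\sum_i(x_i^+-x_i^-)\le N.$$
For $x\in\mathbb Z$, define
$$G^-(x)=\#\{i:x_i^+\le x\},\quad G^+(x)=\#\{i:x_i^-\le x\}.$$
The intervals $\mathcal G(x)=[G^-(x),G^+(x)]$ have total length $\nu$, and $\#\{i:x_{il}\le x\}\in\mathcal G(x)$ for every $l$. For $1\le b\le B$, define the interval of differences
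$$\mathcal W_b(x)=\{\alpha-\gamma:\alpha\in\mathcal G(x),\ \gamma\in\mathcal G(x-b)\}.$$
These intervals have the following properties.
\begin{enumerate}
\item[(a)] Their total length is $2\nu$, and $\mathcal W_b(x)=\{0\}$ for $x\notin\Omega$.
\item[(b)] The window count $W_{l,b}=\sum_i\bm 1_{[x_{il},\,x_{il}+b)}$ satisfies $W_{l,b}(x)\in\mathcal W_b(x)$ for all $l$ and $x$.
\item[(c)] For $2b\le B$, $\mathcal W_{2b}(x)\subset\mathcal W_b(x)+\mathcal W_b(x-b)$. Indeed, one may subtract and add an element of $\mathcal G(x-b)$.
\item[(d)] $\mathcal W_B(x)=\mathcal G(x)$ for $0\le x<B$.
\end{enumerate}

{\em 3) Doubling.} Put
$$E_b=\sum_{x\in\mathbb Z}\dist(\hat W_b(x),\mathcal W_b(x)),\qquad\eta=\frac{\kappa\nu}{4N}\le N.$$
We prove by induction that
\begin{equation}
\label{invariant}
E_b\le\max(\eta,N/b),\qquad b=1,2,4,\dots,B.
\end{equation}
For $b=1$, we have $\hat W_1=0$, and (b) gives $E_1\le\|W_{l,1}\|=N$.

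Assume (\ref{invariant}) for some $b<B$. In particular $E_b\le N$. With $V$ as in Step 3, put
$$J(x)=\mathcal W_{2b}(x)-V(x),\qquad v_l=W_{l,2b}-V.$$
By (a) and (b), $v_l$ is supported in $\Omega$ and $v_l(x)\in J(x)$. Since $x_{il}\equiv z_{il}\pmod{M_l}$, Step 4 computes $\rho_l=\fold_{M_l}v_l$. This step does not need the order of the residues.

The distance from $\hat W_b(x)$ to any point of $\mathcal W_b(x)$ is at most $\dist(\hat W_b(x),\mathcal W_b(x))$ plus the length of $\mathcal W_b(x)$. Apply this at $x$ and at $x-b$. By (c) and (a), the function $u$ of Lemma \ref{lm:correct} satisfies
\begin{equation}
\label{u-bound}
\|u\|\le2E_b+4\nu\le6N.
\end{equation}
By (\ref{def-n}), $4h\|u\|/n\le24\kappa/160<\kappa$. Lemma \ref{lm:correct} and $\kappa\le N$ now give
$$E_{2b}\le\frac\kappa{20N}(2E_b+4\nu)\le\frac15\cdot\frac{E_b}2+\frac45\eta\le\max\Big(\frac{E_b}2,\eta\Big).$$
This proves (\ref{invariant}). As $E_B$ is an integer and $N/B<1$, we conclude that $E_B\le\eta$. If $\kappa=1$, then $\eta\le1/4$ and so $E_B=0$.

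{\em 4) From counts to numbers.} The sequences $x_i^\pm$ are non-decreasing in $i$. Hence, counting over $0\le x<B$,
$$x_i^+=\#\{x:G^-(x)<i\},\qquad x_i^-=\#\{x:G^+(x)<i\}.$$
Comparing with Step 13, we obtain
\begin{align*}
\hat x_i-x_i^+&\le\#\{x:\hat W_B(x)<i\le G^-(x)\},\\
x_i^--\hat x_i&\le\#\{x:G^+(x)<i\le\hat W_B(x)\}.
\end{align*}
When the right sides are summed over $i$, each $x$ is counted at most $\dist(\hat W_B(x),\mathcal G(x))$ times. By (d),
\begin{equation}
\label{quantile}
\sum_i\dist(\hat x_i,[x_i^-,x_i^+])\le E_B.
\end{equation}

{\em 5) Averaging over the offset.} Every real $Y$ satisfies $\int_0^\Gamma\lceil(Y+s)/\Gamma\rceil\,ds=Y+\Gamma$. Therefore
$$\int_0^\Gamma x_i^\pm\,ds-\Gamma=X_i\pm\delta,\qquad\int_0^\Gamma\nu\,ds=2N\delta.$$
The first identity gives
$$\big(|\hat X_i-X_i|-\delta\big)_+\le\int_0^\Gamma\dist(\hat x_i,[x_i^-,x_i^+])\,ds.$$
By (\ref{quantile}), the sum over $i$ is at most $\int_0^\Gamma E_B\,ds$. This is zero for $\kappa=1$. For $\kappa\ge2$ it is at most $\frac\kappa{4N}\cdot2N\delta=\kappa\delta/2\le(\kappa-1)\delta$. Thus (\ref{main-bound}) holds. The estimates are sorted because $\hat x_i(s)$ is non-decreasing in $i$.

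{\em 6) Running time.} Comparisons and roundings count as arithmetic operations. We store $\hat W_b$ and $V$ as sorted lists of their jumps. By (a), (b) and (\ref{invariant}), $\|\hat W_b-W_{l,b}\|\le E_b+2\nu\le3N$. Since $W_{l,b}$ has at most $2N$ jumps, $\hat W_b$ has at most $8N$, and $V$ has $O(N)$.

The fold of the indicator of an interval is a constant plus the indicator of a cyclic arc. So each $\rho_l$ is found by sorting $O(N)$ endpoints. By (\ref{u-bound}), it has at most $6N$ nonzero entries in a period, which we list. Sorting these entries by their residues modulo $\mu$ gives all the maximizers in Step 7. Each CRT in Step 8 takes $O(h)$ operations with precomputed coefficients, and there are at most $6N$ of them for each of the $L/(h+1)$ base moduli. The functions $c_\mu$ have $O(NL)$ nonzero entries in total, and sorting them gives all the medians.

One round therefore costs $O(NL\log(NL))$ operations. There are $h-1$ rounds for each of at most $T+1$ offsets. Step 13 only sorts the $O(N)$ constant pieces of $\hat W_B$ by value, and each output integral is a sum of at most $T+1$ terms. The stated bound follows.
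\end{proof}

\end{document}
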